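\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Semidefinite games without duality theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ickstadt, Theobald and Tsigaridas proved that semidefinite zero-sum games and
semidefinite programs are almost equivalent. We give a short proof of both
directions which assumes neither the minimax theorem nor any duality theorem.
Optimal strategies are obtained from a single point of least norm, and all
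three assertions about the semidefinite Dantzig game are read off from a
single inequality.

We also give short proofs of their two theorems on games that are not
zero-sum: the spectrahedral characterization of Nash equilibria, and the count
of $6^{n/2}-1$ connected components of equilibria in a family of games.
\end{abstract}

\maketitle

\section{Introduction}

In a zero-sum matrix game with payoff matrix $A \in \R^{m \times n}$, a mixed
strategy $x$ secures the payoff $v$ for the first player exactly when
\[
  A^T x \ \ge \ v \mathbf{1} .
\]
Solving the game is therefore a linear programming problem. In the opposite
direction, Dantzig \cite{dantzig} encoded a dual pair of linear programs in a
skew-symmetric game. Apart from one degenerate case, a solution of this game
either solves both programs or shows that one of them is infeasible.

Ickstadt, Theobald and Tsigaridas \cite{itt} extended this almost equivalence
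to semidefinite programs (SDPs) and \emph{semidefinite games}, whose strategies
are positive semidefinite matrices of trace one. We regard this as the main
theorem of their paper. Its two directions are \cite[Theorems~4.1 and~5.3]{itt},
and our purpose is to prove them as directly as possible. Three lines of
earlier work are relevant.

\smallskip\noindent
(1) The proof in \cite{itt} quotes both the minimax theorem for compact convex
sets and strong duality for SDPs. It dualizes the best response problem of each
player, and then converts one of the resulting programs to normal form in order
to compute its dual. Infeasibility is obtained from a case distinction and an
unbounded ray. Dimou \cite{dimou} treats games on bases of general cones, and
Ickstadt, Theobald, Tsigaridas and Varvitsiotis \cite{ittv} treat network games.
Both derive their minimax statements from strong conic duality. The description
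of best responses by extreme eigenvalues, which we use in the
form~\eqref{eq:basic}, is standard. It occurs in \cite{jw,ittv} and as a remark
in \cite{itt}.

\smallskip\noindent
(2) For linear programs, Dantzig's degenerate case was removed by Adler
\cite{adler}, see also von Stengel \cite{vs}. Adler and von Stengel \cite{avs}
have recently simplified such reductions, taking the minimax theorem as given.
Elliott, Ickstadt, Theobald and Tsigaridas \cite{eitt} handle SDPs under a
constraint qualification. They use a modified game and build on the results
of \cite{itt} that are reproved here.

\smallskip\noindent
(3) The ideas that we combine are classical. The nearest point inequality
underlies the proof of the minimax theorem by von Neumann and Morgenstern
\cite{vnm}, and Dax \cite{dax} uses a least squares residual to prove Farkas'
lemma. Playing the residual as a strategy, so that skew-symmetry cancels a term,
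goes back to Brown and von Neumann \cite{bvn}. Complementarity is routinely
derived from skew-symmetry in self-dual embeddings, see \cite[Section~2.3]{ocpb}.
The closest precedents we know for Lemma~\ref{le:pair} are this computation and
the pairings of two nonnegative vectors in \cite[Sections~2.1 and~5]{avs}.

\smallskip\noindent
{\bf Our contributions.}
1. We prove the reduction from games to SDPs, including the existence of the
value, from the spectral theorem and compactness. Both optimal strategies come
from one minimization. No dual program is computed, no Slater condition is
checked, and no minimax, duality, separation or fixed point theorem is quoted.
See Theorem~\ref{th:zerosum}.

\smallskip\noindent
2. We deduce all three assertions on the Dantzig game from the inequality
$gt'+g't \le 0$. It replaces the appeals to weak duality, the ray argument and
the distinction between primal and dual infeasibility.
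See Theorem~\ref{th:dantzig}.

\smallskip\noindent
3. For completeness, we prove the two remaining theorems of \cite{itt}. For the
characterization of Nash equilibria, the only change is the removal of duality.
For the count of components, one change of coordinates replaces the case
analysis, the calculus and the block lemma.
See Theorems~\ref{th:nash} and~\ref{th:many}.

\smallskip
Sections~\ref{se:notation} and~\ref{se:games} contain the definitions. The almost
equivalence is proved in Sections~\ref{se:zerosum} and~\ref{se:equiv}.
Sections~\ref{se:general} and~\ref{se:many}, which are independent of that proof,
concern general games, and Section~\ref{se:outlook} closes with a question.

\section{Notation}\label{se:notation}

The space $\sym_n$ of real symmetric $n \times n$-matrices carries the scalar
product $\langle H,X \rangle = \tr(HX)$. We write $\sym_n^+$ for its positive
semidefinite cone and put
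\[
  \cD_n \ = \ \{ X \in \sym_n^+ \, : \, \tr(X) = 1 \} .
\]
This set is compact and convex. By the spectral theorem, it is the convex hull
of the matrices $xx^T$ with $|x|=1$. Since $\langle H, xx^T \rangle = x^T H x$,
we have for $H \in \sym_n$ and $v \in \R$
\begin{equation}\label{eq:basic}
  \langle H,X \rangle \ge v \ \text{ for all } X \in \cD_n
  \quad \Longleftrightarrow \quad H \succeq v I_n .
\end{equation}
The same holds with both inequalities reversed. The case $v=0$ says that
$H \succeq 0$ exactly when $\langle H,X \rangle \ge 0$ for all $X \succeq 0$.

A \emph{spectrahedron} is the solution set of an inequality $M(x) \succeq 0$,
where $M$ is an affine map into a space of symmetric matrices. Finitely many such
inequalities and affine equations again define a spectrahedron, as one sees by
forming a block diagonal matrix.

\section{Semidefinite games}\label{se:games}

A \emph{semidefinite game} has strategy spaces $\cX = \cD_m$ and $\cY = \cD_n$
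and bilinear payoff functions $p_A, p_B : \sym_m \times \sym_n \to \R$. In
\cite{itt} these are given by tensors, as in
$p_A(X,Y) = \sum_{i,j,k,l} X_{ij} A_{ijkl} Y_{kl}$. We use instead the linear map
$\Phi_A : \sym_m \to \sym_n$ and its adjoint, which are determined by
\[
  p_A(X,Y) \ = \ \langle \Phi_A(X), Y \rangle \ = \ \langle X, \Phi_A^*(Y) \rangle ,
\]
and similarly for $B$. A \emph{Nash equilibrium} is a pair of strategies each of
which maximizes its owner's payoff against the other.

The game is \emph{zero-sum} if $p_B = -p_A$. We then write $p = p_A$ and
$\Phi = \Phi_A$. A strategy of player~1 is \emph{optimal} if it maximizes
$\min_{Y \in \cY} p(X,Y)$, and a strategy of player~2 is optimal if it minimizes
$\max_{X \in \cX} p(X,Y)$.

\section{Semidefinite zero-sum games}\label{se:zerosum}

The first direction of the almost equivalence is \cite[Theorem~4.1]{itt}. We
include the existence of the value in the statement.

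\begin{thm}\label{th:zerosum}
For every semidefinite zero-sum game, the SDPs
\[
  \max \{ v \, : \, X \in \cX, \ \Phi(X) \succeq v I_n \}
  \quad \text{and} \quad
  \min \{ v \, : \, Y \in \cY, \ \Phi^*(Y) \preceq v I_m \}
\]
attain a common optimal value $V$, the value of the game. Their optimal solutions
are the pairs $(X,V)$ and $(Y,V)$ in which $X$ and $Y$ are optimal strategies.
The sets of optimal strategies are the spectrahedra
\[
  \{ X \in \cX \, : \, \Phi(X) \succeq V I_n \}
  \quad \text{and} \quad
  \{ Y \in \cY \, : \, \Phi^*(Y) \preceq V I_m \} .
\]
\end{thm}

In view of~\eqref{eq:basic}, all that is needed is a saddle point. We minimize
the error in the saddle point condition and observe that the smallest error is
itself a multiple of a pair of strategies.

\begin{lemma}\label{le:saddle}
There are $\bar X \in \cX$ and $\bar Y \in \cY$ such that
$p(X,\bar Y) \le p(\bar X,Y)$ for all $X \in \cX$ and $Y \in \cY$.
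\end{lemma}

\begin{proof}
In the Euclidean space $\sym_m \times \sym_n$, let $\cZ = \cX \times \cY$ and
\[
  L(X,Y) = (-\Phi^*(Y), \Phi(X)), \qquad
  K = \{ k \, : \, \langle k,z \rangle \ge 0 \text{ for all } z \in \cZ \} .
\]
For $\bar z = (\bar X,\bar Y)$ and $z = (X,Y)$ we have
$\langle L \bar z, z \rangle = p(\bar X,Y) - p(X,\bar Y)$. Hence
$\langle Lz,z \rangle = 0$, and the lemma asserts that $0 \in K - L\cZ$.

The set $K - L\cZ$ is nonempty and convex. It is closed, because $K$ is closed
and $L\cZ$ is compact. So it has a point $r$ of least norm. For any of its points
$d$, the derivative of $\|r + s(d-r)\|^2$ at $s=0$ is nonnegative. That is,
\begin{equation}\label{eq:nearest}
  \|r\|^2 \ \le \ \langle r, k - Lz \rangle
  \qquad \text{for all } k \in K, \ z \in \cZ .
\end{equation}
As $K$ is a cone, this forces $\langle r,k \rangle \ge 0$ for all $k \in K$. Now
$K$ contains $\sym_m^+ \times \sym_n^+$ and $\pm(I_m,-I_n)$, so the two components
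of $r$ are positive semidefinite and have the same trace $\tau$. Thus $r = \tau z$
for some $z \in \cZ$. With this $z$ and $k=0$, inequality~\eqref{eq:nearest}
reads $\|r\|^2 \le -\tau \langle z, Lz \rangle = 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:zerosum}]
Put $V = p(\bar X,\bar Y)$. By Lemma~\ref{le:saddle},
\begin{equation}\label{eq:saddle}
  p(X,\bar Y) \ \le \ V \ \le \ p(\bar X,Y)
  \qquad \text{for all } X \in \cX, \ Y \in \cY .
\end{equation}
Hence $\min_Y p(X,Y) \le V$ for every strategy $X$, with equality for $\bar X$.
By~\eqref{eq:basic}, the constraint $\Phi(X) \succeq v I_n$ means
$\min_Y p(X,Y) \ge v$. So the first SDP has maximum $V$, and $(X,V)$ is feasible
exactly when $X$ is an optimal strategy. Reversing the inequalities gives the
assertions for player~2.
\end{proof}

\section{The almost equivalence with semidefinite programs}\label{se:equiv}

Let $A_1, \ldots, A_m, C \in \sym_n$ and $b \in \R^m$ be arbitrary, and consider
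the programs
\begin{align}
  & \inf \{ \langle C,X \rangle \, : \, X \succeq 0, \
      \langle A_i,X \rangle \ge b_i \text{ for } 1 \le i \le m \} ,
      \label{eq:primal} \\
  & \sup \{ b^T y \, : \, y \ge 0, \ \textstyle\sum_i y_i A_i \preceq C \} .
      \label{eq:dual}
\end{align}
For $Z \in \sym_{n+m+1}$, let $X$ denote the upper left $n \times n$-block, let
$y_1, \ldots, y_m, t$ denote the remaining diagonal entries, and put
\[
  g \ = \ b^T y - \langle C,X \rangle .
\]
Primes and bars on $Z$ are passed on to $X$, $y$, $t$ and $g$. The
\emph{semidefinite Dantzig game} of \cite{itt} is the zero-sum game on
$\cD_{n+m+1} \times \cD_{n+m+1}$ given by
\[
  \Phi(Z) \ = \ \diag \Big( tC - \sum_i y_i A_i, \ \
    \langle A_1,X \rangle - t b_1, \ \ldots, \ \langle A_m,X \rangle - t b_m, \ \
    g \Big) .
\]
Its payoff function
\[
  p(Z,Z') \ = \ \sum_i \big( y_i' \langle A_i,X \rangle - y_i \langle A_i,X' \rangle \big)
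     + g t' - g' t
\]
changes sign when $Z$ and $Z'$ are exchanged. In particular, every strategy has
payoff $0$ against itself, and~\eqref{eq:saddle} gives $V=0$. By
Theorem~\ref{th:zerosum}, player~1 has optimal strategies, and they are the
$\bar Z \in \cD_{n+m+1}$ with $\Phi(\bar Z) \succeq 0$. These are the
\emph{solutions} of the game. With $\bar Z$, the matrix
$\diag(\bar X,\bar y,\bar t)$ is a solution too, which is the form used in
\cite{itt}. The second direction of the almost equivalence is
\cite[Theorem~5.3]{itt}.

\begin{thm}\label{th:dantzig}
Every solution $\bar Z$ of the semidefinite Dantzig game has the following
properties, where $\bar g = b^T \bar y - \langle C,\bar X \rangle$.
\begin{enumerate}
\item $\bar t \, \bar g = 0$.
\item If $\bar t > 0$, then $\bar X / \bar t$ and $\bar y / \bar t$ are optimal
  for~\eqref{eq:primal} and~\eqref{eq:dual}, with equal objective values.
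\item If $\bar g > 0$, then \eqref{eq:primal} or~\eqref{eq:dual} is infeasible.
\end{enumerate}
\end{thm}

Call $Z \succeq 0$ \emph{admissible} if all diagonal blocks of $\Phi(Z)$, except
possibly the last entry $g$, are positive semidefinite. Solutions are admissible.
Moreover, $\diag(X,y,1)$ is admissible exactly when $X$ is feasible
for~\eqref{eq:primal} and $y$ is feasible for~\eqref{eq:dual}.

\begin{lemma}\label{le:pair}
If $Z$ and $Z'$ are admissible, then $gt' + g't \le 0$.
\end{lemma}

\begin{proof}
In $p(Z,Z') = \langle \Phi(Z),Z' \rangle$, the last block contributes $gt'$ and
every other block contributes a nonnegative amount. Therefore
$gt' + g't \le p(Z,Z') + p(Z',Z) = 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dantzig}]
Since $\bar t, \bar g \ge 0$, the choice $Z = Z' = \bar Z$ in the lemma gives~(1).
The choice $Z = \diag(X,y,1)$, $Z' = \bar Z$ gives
\begin{equation}\label{eq:gap}
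  \bar g \ \le \ \bar t \, \big( \langle C,X \rangle - b^T y \big)
  \qquad \text{for every feasible pair } (X,y) .
\end{equation}
If $\bar t > 0$, then $\bar g = 0$. So $b^T y \le \langle C,X \rangle$ for every
feasible pair, and the feasible pair $(\bar X/\bar t, \bar y/\bar t)$ attains
equality. This proves~(2). If $\bar g > 0$, then $\bar t = 0$, and
\eqref{eq:gap} shows that there is no feasible pair. This proves~(3).
\end{proof}

The proof of the almost equivalence is now complete. A standard SDP shows that
the case $\bar t = \bar g = 0$, on which the theorem is silent, can be unavoidable.

\begin{example}\label{ex:degenerate}
Let \eqref{eq:primal} be $\inf \{ x_{11} : X \in \sym_2^+, \ x_{12} \ge 1 \}$.
Its infimum $0$ is not attained, so every solution of the game has $\bar t = 0$
by~(2). The program is feasible, and $y=0$ is feasible for~\eqref{eq:dual}, so
every solution has $\bar g = 0$ by~(3).
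\end{example}

\section{General semidefinite games}\label{se:general}

For arbitrary payoffs $p_A$ and $p_B$, consider the sets
\begin{align*}
  P &= \{ (X,v) \in \cX \times \R \, : \, p_B(X,Y) \le v \text{ for all } Y \in \cY \} , \\
  Q &= \{ (Y,u) \in \cY \times \R \, : \, p_A(X,Y) \le u \text{ for all } X \in \cX \} .
\end{align*}
A \emph{decomposition} of a strategy expresses it as a finite convex combination,
with positive weights, of strategies of rank one. Decompositions exist by the
spectral theorem. The next statement is \cite[Theorem~6.2]{itt}. The averaging step
in its proof is the same as there.

\begin{thm}\label{th:nash}
The sets $P$ and $Q$ are spectrahedra. A pair $(X,Y)$ is a Nash equilibrium with
payoffs $u$ and $v$ if and only if $(X,v) \in P$, $(Y,u) \in Q$ and
\[
  p_A(X_s,Y) = u, \qquad p_B(X,Y_\ell) = v \qquad \text{for all } s, \ell
\]
in every (equivalently, in some) pair of decompositions
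$X = \sum_s \lambda_s X_s$, $Y = \sum_\ell \mu_\ell Y_\ell$.
\end{thm}

\begin{proof}
By~\eqref{eq:basic}, the conditions defining $P$ and $Q$ are
$\Phi_B(X) \preceq v I_n$ and $\Phi_A^*(Y) \preceq u I_m$. By definition, $(X,Y)$
is an equilibrium with payoffs $u,v$ exactly when $(X,v) \in P$, $(Y,u) \in Q$,
$p_A(X,Y) = u$ and $p_B(X,Y) = v$. For $(Y,u) \in Q$, the sum
$u - p_A(X,Y) = \sum_s \lambda_s (u - p_A(X_s,Y))$ has nonnegative terms, so it
vanishes exactly when each term does. The same applies to player~2.
\end{proof}

\section{Games with many Nash equilibria}\label{se:many}

Let $n$ be even and $c > 1/2$. In the game $G_n$ on $\cD_n \times \cD_n$ from
\cite[Examples~7.2 and~7.5]{itt}, both players receive
\[
  p(X,Y) \ = \ \sum_{i=1}^n x_{ii} y_{ii}
     + 4c \sum_{s=1}^{n/2} x_{2s-1,2s} \, y_{2s-1,2s} .
\]
We obtain \cite[Theorem~7.6]{itt} by listing all equilibria in the real version of
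the Bloch coordinates familiar from quantum information theory.

\begin{thm}\label{th:many}
The set of Nash equilibria of $G_n$ has exactly $6^{n/2}-1$ connected components,
and each of them is convex.
\end{thm}

\begin{proof}
Write the $s$-th diagonal $2 \times 2$-block of $X$ as
\[
  \frac{\alpha_s}{2}
  \begin{pmatrix} 1 + \xi_{s1} & \xi_{s2} \\ \xi_{s2} & 1 - \xi_{s1} \end{pmatrix} .
\]
Here $\alpha$ is a probability vector and $\xi_s$ lies in the closed unit disk,
with the convention $\xi_s = 0$ if $\alpha_s = 0$. All such data arise from
strategies. Define $\beta_s$ and $\eta_s$ from $Y$ in the same way. With
$D = \diag(1,2c)$,
\[
  2 p(X,Y) \ = \ \sum_s \alpha_s \beta_s \, ( 1 + \xi_s^T D \eta_s ) .
\]
By the Cauchy--Schwarz inequality, $Y$ is a best response to $X$ if and only if,
for every $s$ with $\beta_s > 0$,
\begin{itemize}
\item[(a)] the index $s$ maximizes $\alpha_s (1 + |D\xi_s|)$, and
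\item[(b)] $\eta_s = D\xi_s / |D\xi_s|$ in case $\xi_s \ne 0$.
\end{itemize}
The same criterion holds with the players exchanged.

Consider an equilibrium. The maximum in~(a) is positive, so $\alpha$ and $\beta$
have the same support $J \neq \emptyset$. Let $s \in J$. If one of $\xi_s, \eta_s$
is nonzero, then (b), applied to both players, shows that both are unit vectors and
that $\xi_s$ is an eigenvector of $D^2$. Since the diagonal entries of $D$ are
positive and distinct, we have in all cases
\[
  \xi_s \ = \ \eta_s \ \in \ \{ 0, \pm e_1, \pm e_2 \} .
\]
By~(a), $\alpha = \beta$ is then the probability vector on $J$ proportional to
$1/(1 + |D\xi_s|)$. Conversely, all such data satisfy (a) and~(b) for both players.

Each index $s$ thus has five options inside $J$ and the option of lying outside
$J$. As $J \ne \emptyset$, there are exactly $6^{n/2}-1$ possibilities for the
diagonal blocks of an equilibrium. For each of them, the strategy pairs having
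these blocks are all equilibria, and they form a nonempty compact convex set. These
finitely many disjoint sets are the connected components.
\end{proof}

\section{Outlook and open questions}\label{se:outlook}

We have kept the original Dantzig game, so the degenerate case remains exactly as
in \cite{itt}. The modified game of \cite{eitt} avoids this case under a constraint
qualification, but it needs a bound on the size of a solution. For linear programs,
Adler and von Stengel \cite{avs} dispense with such a bound by solving several
unmodified Dantzig games in succession. One may ask for which SDPs a similar
procedure exists. By Example~\ref{ex:degenerate}, a procedure for all SDPs would
need more outcomes than an optimal pair or infeasibility.

\end{document}
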